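\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear]{natbib}
\usepackage[width=6.25in,height=8.5in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\KL}{\mathrm{KL}}

\title{\bf Minimax Basis Expansions for Functional Snippets\\ with Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional snippets reveal a covariance function only near its diagonal. Lin, Wang and Zhong stated that a basis expansion recovers the whole function at the rate $n^{-r/(r+1)}$ of bivariate smoothing, over any compact identifiable family of smoothness $r$. We show that a term is missing from this bound, and we determine it for covariance functions of finite memory. This nonconvex class contains the analytic and the Markov covariance functions, and every covariance function that a slightly narrower band determines uniquely. We give a closed-form estimator whose additional error is governed by an index $a$, which measures how stably the process can be predicted from a window. The estimator does not use $a$, and no assumption is made on rank or eigengaps. Up to logarithms, its squared error is $n^{-r/(r+1)}+n^{-2ar/(2r+1)}$, and an information-percolation argument shows that this is the minimax rate. Extrapolation thus costs no power of $n$ exactly when $a\ge(2r+1)/(2r+2)$.
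\end{abstract}

\section{Introduction}\label{sec:intro}

Most methods for functional data, from principal components to regression, start from an estimate of the covariance function. When pairs of measurement times fill the domain, this estimation problem is well understood \citep{YMW,ZW}. In particular, with $n$ sparsely observed subjects and bivariate smoothness $r$, the minimax squared error is of order $n^{-r/(r+1)}$ \citep{YY}. In many longitudinal studies, however, each subject is followed for only a fraction $\delta<1$ of the domain $\T=[0,1]$. Such records are called functional snippets. They carry direct information on the covariance function $\gamma_0$ only in the band $\T_\delta=\{(s,t)\in\T^2:|s-t|\le\delta\}$.

Several structures have been used to reach beyond the band. \cite{DH} fitted Markov chains, \cite{DP} assumed finite rank and analyticity, \cite{DHHK} introduced linear predictability, and \cite{LW} used a parametric correlation function. \cite{LWZ} proposed a common treatment. They call a family $\T_\delta$-identifiable if no two of its members agree on $\T_\delta$. Their main theorem (Theorem 2; our numbering follows the arXiv version) concerns any such family that is also bounded sequentially compact. It states that penalized least squares with $p^2$ Fourier coefficients satisfies
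\begin{equation}\label{eq:old}
\|\hat\gamma-\gamma_0\|_{L^2}^2=O_P\Big(\frac{p^2}{n}+\kappa_p^2\Big),
\end{equation}
where $\kappa_p$ is the truncation error. Extrapolation would then be as easy as interpolation.

The bound \eqref{eq:old} does not hold in this generality. Claim 4 in its proof obtains a stability constant by compactness at a fixed $p$, and that constant may tend to zero as $p$ grows. Proposition \ref{prop:false} below shows that the hypotheses imply no fixed polynomial rate for any estimator. It is therefore necessary to find the missing term, and to decide when \eqref{eq:old} is attainable.

We do both for covariance functions of finite memory, under which past and future are uncorrelated after regression on a window between them. These are the canonical completions of \cite{WP}, whose paper is the closest to ours. They established identifiability and a product formula, continuing the matrix theory of \cite{DG}, and estimated the completion by recursive spectral truncation. Under polynomial spectral assumptions they obtained an upper bound whose exponent decreases geometrically with the number of windows. Successive predictions are also used by \cite{KLi} to reconstruct curves. We keep the product formula, regularize it with a single ridge parameter, and analyze all its factors together. Our assumptions differ from those of \cite{WP}: they concern prediction only, and the windows enter the exponent only through the prediction index.

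The paper makes three contributions. First, Theorem \ref{thm:upper} adds an explicit extrapolation term to \eqref{eq:old}, for an estimator that needs neither compactness nor a specified subfamily. This term is driven by the univariate smoothing rate $n^{-r/(2r+1)}$, which is faster than the bivariate rate of a smoother on the band. Second, Theorem \ref{thm:lower} shows that the resulting rate is minimax up to logarithms for every $\delta\in(0,1)$. To our knowledge, matching bounds for canonical completion were not available before. Third, we show that \eqref{eq:old} fails as stated, and locate the threshold at which its rate becomes attainable.

\section{Methodology}\label{sec:meth}

Let $X_1,\dots,X_n$ be independent copies of a process $X$ on $\T$ with continuous covariance function $\gamma_0$. For a fixed $m\ge2$ we observe times $T_{ij}$ and values
\[
Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m,
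\]
with $|T_{ij}-T_{ik}|\le\delta$. The errors are i.i.d.\ with mean zero and unknown variance $\sigma^2$. Processes, times and errors are independent. As in the covariance theory of \cite{LWZ}, the mean function is known, and we set it to zero; Remark \ref{rem:mean} relaxes this.

\subsection{Finite Memory}

Fix positive integers $G$ and $b$ with $(b+1)/G<\delta$. Define the cells and the windows
\[
B_i=\Big[\frac{i-1}{G},\frac iG\Big]\quad(1\le i\le G),\qquad
J_k=B_{k+1}\cup\dots\cup B_{k+b}\quad(1\le k\le G-b-1).
\]
No window contains an end cell. The set $\Omega=\bigcup_{|i-j|\le b}B_i\times B_j$ satisfies $\T_{b/G}\subset\Omega\subset\T_\delta$, and $b/G$ can be chosen as close to $\delta$ as desired. Let $J_k^-$ and $J_k^+$ be the parts of $\T$ to the left and to the right of $J_k$. Let $\Pi_k$ be the orthogonal projection, in the space of square-integrable random variables, onto the closed span of $\{X(t):t\in J_k\}$.

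\begin{definition}
A continuous covariance function has \emph{finite memory} if, for every $k$, the residuals $X(s)-\Pi_kX(s)$ and $X(t)-\Pi_kX(t)$ are uncorrelated whenever $s\in J_k^-$ and $t\in J_k^+$.
\end{definition}

The definition involves second moments only. The following examples indicate its scope.

\begin{example}[Analytic functions]\label{ex:analytic}
If $\gamma_0$ is analytic on $\T^2$, the mean-square derivatives of $X$ satisfy $\E\{X^{(l)}(t)\}^2=\partial_s^l\partial_t^l\gamma_0(t,t)\le(C^{l+1}l!)^2$. Hence $t\mapsto\E\{yX(t)\}$ is analytic for each square-integrable $y$, and it vanishes everywhere if it vanishes on $J_k$. Thus $\Pi_kX(t)=X(t)$ for all $t$, and $\gamma_0$ has finite memory.
\end{example}

\begin{example}[Markov processes]\label{ex:markov}
For a Gaussian Markov process, the best predictor of the future from the past depends on the last value only. Its covariance function, if continuous, has finite memory. The same holds when that predictor uses derivatives, or any part of the last $b/G$ units of time.
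\end{example}

\begin{example}[Uniquely determined functions]
Suppose that no other continuous covariance function agrees with $\gamma_0$ on $\Omega$. Replace $X(t)$ by $2\Pi_kX(t)-X(t)$ for $t\in J_k^+$. The map $2\Pi_k-I$ is an isometry that fixes $X$ on $J_k$, so the covariance function is unchanged on $\Omega$, and hence everywhere. But the covariance between residuals on opposite sides of $J_k$ has changed sign, so it is zero. Thus finite memory holds whenever $\gamma_0$ is identified from $\Omega$ without reference to a family.
\end{example}

\subsection{Covariance Estimator}

The estimator has three steps. The first is a fit on $\Omega$. Let $q$ be a multiple of $G$, put $\rho=(q\log n/n)^{1/2}$, and let $\Gamma_i$ be the product $Y_{i1}Y_{i2}$ clipped to $[-1/\rho,1/\rho]$. Cut $\Omega$ into squares of side $1/q$. On each square, regress $\Gamma_i$ on $(T_{i1},T_{i2})$ by least squares, using polynomials of a fixed degree $r_0$ in each variable. Call the result $\tilde\gamma$. We write $\tilde\gamma_{AA'}$ for the integral operator from $L^2(A')$ to $L^2(A)$ with kernel $\tilde\gamma$.

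The second step fills in the other blocks. Put $\check\gamma=\tilde\gamma$ on $\Omega$. For $j-i>b$, with $l=j-b-1$ and a ridge parameter $\lambda>0$, put
\begin{equation}\label{eq:chain}
\check\gamma_{B_iB_j}=\tilde\gamma_{B_iJ_i}(\tilde\gamma_{J_iJ_i}+\lambda)^{-1}\tilde\gamma_{J_iJ_{i+1}}(\tilde\gamma_{J_{i+1}J_{i+1}}+\lambda)^{-1}\cdots(\tilde\gamma_{J_lJ_l}+\lambda)^{-1}\tilde\gamma_{J_lB_j},
\end{equation}
and let $\check\gamma_{B_jB_i}$ be its adjoint. In the piecewise Legendre basis, \eqref{eq:chain} is a product of matrices of order $O(q)$. In both steps, a quantity that requires the inverse of a singular matrix is set to zero.

The third step is a basis expansion. Let $\phi_1,\dots,\phi_p$ be orthonormal in $L^2(\T)$, and let $\check{\mathbf C}$ be the matrix of coefficients of $\check\gamma$ with respect to the functions $\phi_k\otimes\phi_l$. Let $(\hat c_{kl})$ be the symmetric positive semidefinite matrix nearest to $\check{\mathbf C}$ in the Frobenius norm. The estimator is
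\[
\hat\gamma(s,t)=\sum_{1\le k,l\le p}\hat c_{kl}\phi_k(s)\phi_l(t).
\]
It matters that $q$ may be much larger than $p$. The inverses in \eqref{eq:chain} respond to errors in the operator norm, for which the best resolution is finer than for the $L^2$ norm.

\section{Theory}\label{sec:theory}

\subsection{Prediction Indices}

The difficulty of extrapolation is measured by the two functions
\begin{equation}\label{eq:Lambda}
\Lambda_\pm(\lambda)=\max_k\int_{J_k^\pm}\ \min_{g\in L^2(J_k)}\bigg[\E\Big\{\Pi_kX(t)-\int_{J_k}g(s)X(s)\dd s\Big\}^2+\lambda\|g\|_{L^2}^2\bigg]\dd t .
\end{equation}
They give the cost of replacing the best forward or backward predictor by one with a moderate coefficient function. Quantities of this type are known in learning theory as regularization errors; see \cite{SZ}. The integrals $\int_{J_k}gX$ are dense in the range of $\Pi_k$. By dominated convergence, $\Lambda_\pm(\lambda)\to0$ as $\lambda\to0$ for every continuous covariance function.

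\begin{definition}
Let $r\ge1$, $a_-,a_+\in[0,1]$ and $M>0$. The family $\mathcal M=\mathcal M(r,a_-,a_+,M)$ consists of the covariance functions of finite memory whose norm in the Sobolev space $H^r(\T^2)$ is at most $M$, and for which $\Lambda_\pm(\lambda)\le M\lambda^{a_\pm}$ when $0<\lambda\le1$. Its \emph{prediction index} is $a=(a_-+a_+)/2$.
\end{definition}

The choice $a_-=0$ allows for predictability in one direction only.

\begin{example}[Bounded predictors]
If $\Pi_kX(t)=\int_{J_k}g_tX$ with $\int\|g_t\|_{L^2}^2\dd t<\infty$, then we may take $a_\pm=1$. This covers finite rank with eigenfunctions that are linearly independent on each window. More generally, suppose that the predictor is a bounded operator from $L^2(J_k)$ to $L^2(\T)$, and that the covariance eigenvalues on each window are $O(l^{-\nu})$ with $\nu>1$. Then $\Lambda_\pm(\lambda)\le C\sum_l\min(l^{-\nu},\lambda)$, and we may take $a_\pm=1-1/\nu$.
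\end{example}

\begin{example}[Point predictors]
For a Gaussian Markov process with Lipschitz covariance function, the predictor is a bounded multiple of the value at an endpoint of the window. Averaging over a length $h$ near that endpoint gives $\Lambda_\pm(\lambda)\le C(h+\lambda/h)$. We may take $a_\pm=1/2$, however many windows there are.
\end{example}

These families fall within the framework of \cite{LWZ}.

\begin{proposition}\label{prop:id}
The covariance functions of finite memory form a $\T_\delta$-identifiable family. If $r>1$ and $a>0$, then $\mathcal M$ is compact in the supremum norm, and hence bounded sequentially compact.
\end{proposition}

\subsection{Covariance Function}

Let $\kappa_p$ be the $L^2$ distance from $\gamma_0$ to the span of $\{\phi_k\otimes\phi_l:k,l\le p\}$. Let $\tau_q$ be its distance in $L^2(\Omega)$ to the piecewise polynomials of the first step. We use the following conditions, in which $\mathfrak c$ is a constant.

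\begin{description}[labelwidth=1.2cm,leftmargin=1.4cm,align=left]
\item[A.1] Subjects are sampled independently from a common design. Each has a reference time $R$ in $[\delta/2,1-\delta/2]$, and given $R$ its measurement times are i.i.d.\ in $[R-\delta/2,R+\delta/2]$. On these intervals, both densities lie between two positive constants.
\item[B.1] $\sup_t\E X^4(t)\le\mathfrak c$ and $\sigma^2\le\mathfrak c$.
\item[B.2] $\sup_t\sum_{k\le p}\phi_k^2(t)\le\mathfrak c\,p$.
\item[B.3] $p\le q$, $q^3\log n/n\to0$ and $(\rho+\tau_q)/\lambda\to0$.
\end{description}

Condition A.1 is the design assumption of \cite{LWZ}, and the densities need not be known. Condition B.1 is somewhat stronger than their assumption $\E\|X\|_{L^2}^4<\infty$. Condition B.2 holds for the Fourier basis and for piecewise Legendre polynomials of fixed degree on a regular grid.

\begin{theorem}\label{thm:upper}
If $\gamma_0$ has finite memory and A.1 and B.1--B.3 hold, then
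\begin{equation}\label{eq:main}
\|\hat\gamma-\gamma_0\|_{L^2}^2=O_P\Big(\frac{p^2\log n}{n}+\kappa_p^2+\{\Lambda_-(\lambda)+\lambda\}\{\Lambda_+(\lambda)+\lambda\}\Big).
\end{equation}
The bound is uniform over any collection of models in which the conditions hold uniformly.
\end{theorem}

The first two terms are those of \eqref{eq:old}, apart from a logarithm that arises because the design density vanishes at the ends of $\T$. The third term is the cost of extrapolation. It tends to zero with $\lambda$, so consistency requires no assumption on the prediction indices.

If $r_0+1\ge r$, then $\tau_q=O(q^{-r})$ uniformly over a ball of $H^r(\T^2)$ \citep{DS}. Likewise $\kappa_p=O(p^{-r})$ for piecewise Legendre polynomials of degree $r_0$. Substitution in \eqref{eq:main} gives the following rate.

\begin{corollary}\label{cor:rate}
Assume A.1 and B.1. Use piecewise Legendre polynomials of degree $r_0\ge r-1$, and take
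\[
p\asymp(n/\log n)^{1/(2r+2)},\qquad q\asymp(n/\log^2n)^{1/(2r+1)},\qquad\lambda=n^{-r/(2r+1)}\log n .
\]
Then, for all $a_-$, $a_+$ and $M$, uniformly over $\gamma_0\in\mathcal M(r,a_-,a_+,M)$,
\[
\|\hat\gamma-\gamma_0\|_{L^2}^2=O_P\Big\{\Big(\frac{\log n}{n}\Big)^{r/(r+1)}+n^{-2ar/(2r+1)}(\log n)^{2a}\Big\}.
\]
\end{corollary}

The tuning does not involve $a_-$, $a_+$ or $M$. The next theorem shows that neither exponent can be improved, even if these quantities, the design and the noise law are known.

\begin{theorem}\label{thm:lower}
Let $r\ge1$, $a_-,a_+\in[0,1)$ and $M>0$. Fix $\delta\in(0,1)$, $m\ge2$ and a design satisfying A.1. Let $X$ be Gaussian and the errors standard normal. There is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\bar\gamma}\ \sup_{\gamma_0\in\mathcal M}\ \Prob\bigg[\|\bar\gamma-\gamma_0\|_{L^2}^2\ge c\Big\{n^{-r/(r+1)}+\frac{n^{-2ar/(2r+1)}}{(\log n)^{6a+2}}\Big\}\bigg]\ge\frac12,
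\]
where the infimum is over all estimators. The supremum may be restricted to covariance functions bounded by one.
\end{theorem}

The minimax exponent over these families is therefore
\[
\min\Big\{\frac r{r+1},\ \frac{2ar}{2r+1}\Big\}.
\]
It agrees with the exponent given by \eqref{eq:old} if and only if $a\ge(2r+1)/(2r+2)$. For $r=2$ it is $\min\{2/3,4a/5\}$, with the change at $a=5/6$.

The second term of the lower bound comes from processes in which the two ends of $\T$ are linked through a chain of about $\log n$ weak components. Every window determines all the components, so the covariance between the two ends is identified. Its sign, however, can be learned only by following the whole chain, and each intermediate component has an unknown oscillating shape. We show that the information dies out along the chain. The comparison with a percolation model that we use is the method of \cite{PW} and \cite{AB}.

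Since \eqref{eq:old} was stated for a fixed $\gamma_0$, a minimax bound does not by itself contradict it. The next result does. Let $\phi_1=1$, $\phi_{2k}(t)=\sqrt2\cos(2k\pi t)$ and $\phi_{2k+1}(t)=\sqrt2\sin(2k\pi t)$. For $\beta>0$, let $\mathcal A_\beta$ consist of the covariance functions $\sum c_{kl}\phi_k\otimes\phi_l$ with $\sum|c_{kl}|e^{\beta(k+l)}\le1$. This family is analytic, identifiable, compact in the supremum norm and closed under truncation, and its members have $\kappa_p\le e^{-\beta p}$. On it, \eqref{eq:old} would give the rate $\log^2n/n$.

\begin{proposition}\label{prop:false}
Assume A.1, with $X$ Gaussian and the errors standard normal. For every $u>0$ there is $\beta>0$ with the following property. For any sequence of estimators $\bar\gamma_n$, there is a fixed $\gamma_0\in\mathcal A_\beta$ for which $\|\bar\gamma_n-\gamma_0\|_{L^2}^2$ is not $O_P(n^{-u})$.
\end{proposition}

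Finally, the estimator has a guarantee when the model is wrong. Define $\bar\Lambda_\pm$ by \eqref{eq:Lambda} with $X(t)$ in place of $\Pi_kX(t)$.

\begin{theorem}\label{thm:mis}
Under A.1 and B.1--B.3, the bound \eqref{eq:main} holds for every continuous covariance function when $\Lambda_\pm$ is replaced by $\bar\Lambda_\pm$.
\end{theorem}

For example, suppose that each $X(t)$ can be predicted from each window with mean squared error at most $\eta$, using coefficient functions bounded in $L^2$. The third term is then $O(\eta^2+\lambda^2)$. Bounds under approximate predictability were introduced by \cite{DHHK}.

\begin{remark}\label{rem:mean}
An unknown mean $\mu_0$ may be replaced by an estimate $\hat\mu$ from an independent sample, provided that $\|\hat\mu-\mu_0\|_\infty$ is bounded and $\|\hat\mu-\mu_0\|_{L^2}^2=O_P(\rho)$. This adds $(\hat\mu-\mu_0)\otimes(\hat\mu-\mu_0)$ to the conditional mean of the raw products. Its $L^2$ norm is $O_P(\rho)$, so it is absorbed with the clipping bias in Claim \ref{cl:pilot}.
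\end{remark}

\begin{remark}
The upper and lower bounds differ by powers of $\log n$, and the tuning in Corollary \ref{cor:rate} uses $r$. Optimality refers to $\mathcal M$; a smaller family, such as the Markov one, may allow a faster rate. Identifiable families without finite memory are covered only by Theorem \ref{thm:mis}, whose bound need not tend to zero.
\end{remark}

\section*{Appendix: Technical Proofs}

\paragraph{Notation.}
Positive constants $c$ and $C$ may change between occurrences and do not depend on $n$. Kernels are identified with integral operators and are extended by zero outside their domains. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm, which is the $L^2$ norm of the kernel. The projection onto the span of $\phi_1,\dots,\phi_p$ is $P$, and $\mathbf T$ is the collection of all measurement times.

For an interval $A$, let $X_Af=\int_AfX$, so that $(\gamma_0)_{AA'}=X_A^*X_{A'}$. For a window $J_k$ put
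\[
Z_k=X_{J_k},\qquad A_k=Z_k^*Z_k+\lambda,\qquad R_k=Z_kA_k^{-1}Z_k^*,\qquad D_k=\Pi_k-R_k .
\]
Then $0\preceq R_k\preceq\Pi_k$, and the minimum in \eqref{eq:Lambda} equals $\langle X(t),D_kX(t)\rangle$. Since $D_k-(R_k-R_k^2)=D_k^2$, we also have
\begin{equation}\label{eq:ridge}
\lambda Z_kA_k^{-2}Z_k^*=R_k-R_k^2\preceq D_k .
\end{equation}

We use two inequalities from \citet[Theorems 1.1 and 1.6]{Tropp}. Let $S$ be a sum of independent $d_1\times d_2$ matrices of norm at most $\ell$. If the summands are positive semidefinite and $\E S\succeq\mu I$, then $S\succeq(\mu/2)I$ except with probability at most $d_1e^{-\mu/(8\ell)}$ (Chernoff). If they are centred and both $\|\E SS^*\|$ and $\|\E S^*S\|$ are at most $v$, then $\Prob(\|S\|\ge t)\le(d_1+d_2)\exp\{-t^2/(2v+2\ell t/3)\}$ (Bernstein).

For centred normal laws with covariance matrices $\Sigma,\Sigma'\succeq I$,
\begin{equation}\label{eq:gauss}
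\KL\le\tfrac12\|\Sigma-\Sigma'\|_2^2,\qquad\text{and}\qquad\chi^2\le C\|\Sigma-\Sigma'\|_2^2\ \text{ if }\ \|\Sigma-\Sigma'\|_2\le\tfrac12 .
\end{equation}
Indeed, the symmetrized divergence is $\frac12\mathrm{tr}\{(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}\}$, and $1+\chi^2=\det(I-H^2)^{-1/2}$ with $H=\Sigma'^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}$.

\begin{proof}[Proof of Theorems \ref{thm:upper} and \ref{thm:mis}]
For Theorem \ref{thm:mis}, replace every $\Pi_k$ by the identity and $\Lambda_\pm$ by $\bar\Lambda_\pm$ throughout. The coefficient matrix of $\gamma_0$ is positive semidefinite, and projection onto a closed convex set is nonexpansive. Hence
\begin{equation}\label{eq:start}
\|\hat\gamma-\gamma_0\|_2^2\le\|P(\check\gamma-\gamma_0)P\|_2^2+\kappa_p^2 .
\end{equation}
We bound separately the contributions of $\Omega$ and of the finitely many other blocks.

On $\Omega$ write $\tilde\gamma-\gamma_0=\Delta+\Xi$, where $\Delta=\E(\tilde\gamma\mid\mathbf T)-\gamma_0$. We condition on a design in the event $\mathcal E$ of Claim \ref{cl:pilot}, and take $n$ so large that $\rho\le\lambda$. The weight $\varpi$ in that claim has integral at most $C\log n$. By B.2 and parts (i) and (ii) of the claim,
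\begin{equation}\label{eq:band}
\E\{\|P(\Delta+\Xi)P\|_2^2\mid\mathbf T\}\le C(\lambda^2+p^2\log n/n).
\end{equation}

Now fix $j-i>b$, and renumber the windows in \eqref{eq:chain} as $J_1,\dots,J_d$, where $d\le G$. Put $U=X_{B_i}$, $V=X_{B_j}$, $u=\Lambda_-^{1/2}(\lambda)$ and $v=\Lambda_+^{1/2}(\lambda)$. On $\bigoplus_kL^2(J_k)$, let $K$ be the block bidiagonal operator with $K_{kk}=A_k$ and $K_{k,k+1}=-Z_k^*Z_{k+1}$. Its inverse is upper triangular, with diagonal blocks $A_k^{-1}$ and
\begin{equation}\label{eq:inv}
(K^{-1})_{kl}=A_k^{-1}Z_k^*R_{k+1}\cdots R_{l-1}Z_lA_l^{-1},\qquad k<l .
\end{equation}
Every block has norm at most $1/\lambda$, so $\|K^{-1}\|\le G/\lambda$. Define the columns of operators
\[
x=(Z_1^*U,0,\dots,0)^\top,\quad y=(0,\dots,0,Z_d^*V)^\top,\quad\alpha=(K^*)^{-1}x,\quad\beta=K^{-1}y .
\]
Claim \ref{cl:chain} shows that
\begin{equation}\label{eq:pop}
\|x^*K^{-1}y-U^*V\|_2\le d^2uv,\qquad\lambda\|\alpha\|_2^2\le d^3u^2,\qquad\lambda\|\beta\|_2^2\le d^3v^2 .
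\end{equation}

Let $\hat K=K+E$ be defined like $K$, with $\tilde\gamma$ in place of $\gamma_0$. By Claim \ref{cl:pilot}(i) and (iii), with probability tending to one every block of $E$ has norm at most $\lambda/(4G)$, so that $\|E\|\le\lambda/(2G)$. We work on this event. Then $\hat K$ and its diagonal blocks are invertible. The product of the inner factors of \eqref{eq:chain} is $F=(\hat K^{-1})_{1d}$. With $\hat\alpha=(\hat K^*)^{-1}x$ and $\hat\beta=\hat K^{-1}y$, the Neumann series gives
\[
\|F\|\le2G/\lambda,\qquad\|\hat\alpha\|_2\le2\|\alpha\|_2,\qquad\|\hat\beta\|_2\le2\|\beta\|_2 .
\]
Let $E_-=\Delta_-+\Xi_-$ and $E_+=\Delta_++\Xi_+$ be the errors of $\tilde\gamma$ on $B_i\times J_1$ and on $J_d\times B_j$. Since $\hat K^{-1}-K^{-1}=-K^{-1}E\hat K^{-1}$,
\begin{equation}\label{eq:dec}
\check\gamma_{B_iB_j}-U^*V=(x^*K^{-1}y-U^*V)-\alpha^*E\hat\beta+E_-\hat\beta_1+\hat\alpha_d^*E_++E_-FE_+ .
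\end{equation}
By \eqref{eq:pop}, the first two terms have Hilbert--Schmidt norm at most $Cuv$.

The other terms may involve an end cell, where the design density is small, and we treat them by independence. The quantities $\Xi_-$, $\Xi_+$ and $\hat K$ come from disjoint sets of squares, so they are independent given $\mathbf T$. Expectations in the rest of this proof are conditional on $\mathbf T$ and $\hat K$. Let $H$ be a Hilbert--Schmidt operator into $L^2(J_1)$ that is independent of $\Xi_-$, and let $(e_l)$ be an orthonormal basis of its domain. Apply Claim \ref{cl:pilot}(ii) to $(\phi_k1_{B_i})\otimes He_l$, and sum over $k\le p$ and $l$. As $\varpi\le G$ on the windows, we obtain
\begin{equation}\label{eq:end}
\E\|P\Xi_-H\|_2^2\le C\frac{p\log n}{n}\E\|H\|_2^2\le C\lambda^2\E\|H\|_2^2 .
\end{equation}
The same holds for $\Xi_+^*$. Together with $\|\Delta_\pm\|_2\le\lambda$, this yields
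\[
\E\|PE_-\hat\beta_1\|_2^2\le C\lambda v^2,\qquad\E\|\hat\alpha_d^*E_+P\|_2^2\le C\lambda u^2 .
\]
It also shows that $\Delta_-F\Delta_+$, $P\Xi_-F\Delta_+$ and $\Delta_-F\Xi_+P$ have mean squared norm at most $C\lambda^2$.

One product remains. Let $P_q$ be the projection onto the piecewise polynomials on $J_d$, which has rank at most $Cq$. Then $\Xi_+=P_q\Xi_+$ and $\|FP_q\|_2^2\le Cq/\lambda^2$. Two applications of the first inequality in \eqref{eq:end} give
\[
\E\|P\Xi_-F\Xi_+P\|_2^2\le C\Big(\frac{p\log n}{n}\Big)^2\frac q{\lambda^2}=C\frac{p^2\log n}{n}\cdot\frac{\rho^2}{\lambda^2}\le C\frac{p^2\log n}{n}.
\]
After multiplication by $P$ on both sides, \eqref{eq:dec} therefore has squared norm $O_P\{(u^2+\lambda)(v^2+\lambda)+p^2\log n/n\}$. With \eqref{eq:start} and \eqref{eq:band}, this proves \eqref{eq:main}. The constants depend only on $\delta$, $G$, $b$, $r_0$, $\mathfrak c$ and the bounds in A.1, which gives the uniformity.
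\end{proof}

\begin{claim}\label{cl:pilot}
Let $\varpi(t)=1/\max\{\min(t,1-t),1/q\}$. There is an event $\mathcal E$, determined by $\mathbf T$ and of probability tending to one, on which the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\|\Delta\|_2\le\lambda/(8G)$.
\item Given $\mathbf T$, the restrictions of $\Xi$ to different squares are independent, and for $f\in L^2(\Omega)$,
\[
\E(\langle\Xi,f\rangle^2\mid\mathbf T)\le\frac Cn\iint f^2(s,t)\{\varpi(s)+\varpi(t)\}\dd s\dd t .
\]
\item Given $\mathbf T$, with probability at least $1-1/n$ for large $n$, all blocks $\Xi_{J_kJ_k}$ and $\Xi_{J_kJ_{k+1}}$ have operator norm at most $\lambda/(8G)$.
\end{enumerate}
\end{claim}

\begin{proof}
Integrate out the reference time. By A.1, the density of $S_i=(T_{i1},T_{i2})$ is within constant factors of the positive part of
\[
\min\{s,\ t,\ 1-s,\ 1-t,\ \delta-|s-t|,\ 1-\delta\}.
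\]
On $\Omega$ this is within constant factors of $w(s,t)=\min\{s,t,1-s,1-t\}$. For a square $Q$ of side $1/q$, let $w_Q=\sup_Qw\ge1/q$. Then $w\ge w_Q/5$ on the concentric square of half the side, and $1/w_Q\le\varpi(s)+\varpi(t)$ on $Q$.

Let $\psi_Q$ be the vector of tensor Legendre polynomials, orthonormal in $L^2(Q)$, and put $\mathbf G_Q=\sum_{S_i\in Q}\psi_Q(S_i)\psi_Q(S_i)^\top$. We have $\|\psi_Q\|\le Cq$ pointwise. Equivalence of norms on polynomials of fixed degree gives $\E\mathbf G_Q\succeq cnw_QI$. By the Chernoff inequality and B.3, the event
\[
\mathcal E_0=\{\mathbf G_Q\succeq\tfrac12cnw_QI\text{ for all }Q\}
\]
has probability at least $1-Cq^2\exp(-cn/q^3)\to1$.

Let $\gamma^\circ(s,t)=\E\{\Gamma_i\mid S_i=(s,t)\}$. By B.1, $\E(Y_{i1}^2Y_{i2}^2\mid\mathbf T)\le C$, so $|\gamma^\circ-\gamma_0|\le C\rho$. Let $\gamma^q$ be the best piecewise polynomial approximation of $\gamma_0$. The function $\E(\tilde\gamma\mid\mathbf T)-\gamma^q$ is the least squares fit to $\gamma^\circ-\gamma^q$. On $\mathcal E_0$, its squared norm in $L^2(Q)$ is at most
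\[
\frac{C}{nw_Q}\sum_{S_i\in Q}(\gamma^\circ-\gamma^q)^2(S_i).
\]
This has expectation at most $C\|\gamma^\circ-\gamma^q\|_{L^2(Q)}^2$. Summing over $Q$ gives $\E(\|\Delta\|_2^21_{\mathcal E_0})\le C(\rho+\tau_q)^2$. Let $\mathcal E$ be the part of $\mathcal E_0$ on which (i) holds. By Markov's inequality and B.3, $\Prob(\mathcal E)\to1$.

The coefficient vector of $\Xi$ on $Q$ is $\mathbf G_Q^{-1}\sum_{S_i\in Q}\psi_Q(S_i)\{\Gamma_i-\gamma^\circ(S_i)\}$. Different squares use different subjects, and this vector has conditional covariance at most $C\mathbf G_Q^{-1}\preceq C(nw_Q)^{-1}I$. This proves (ii).

In (iii), each block is a matrix with at most $Cq$ rows and columns, and $w_Q\ge1/G$ on its squares. It is a sum over subjects of conditionally independent centred matrices of norm at most $Cq/(n\rho)=C\rho/\log n$. By (ii), both variance terms in the Bernstein inequality are at most $Cq/n=C\rho^2/\log n$. All blocks therefore have norm at most $C\rho$ with probability at least $1-1/n$. Since $\rho/\lambda\to0$, (iii) follows.
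\end{proof}

\begin{claim}\label{cl:chain}
The inequalities \eqref{eq:pop} hold.
\end{claim}

\begin{proof}
Under finite memory, the range of $V-\Pi_kV$ is orthogonal to $X(s)$ for all $s\in J_k^-\cup J_k$. The symmetric statement holds for $U$. Hence
\begin{equation}\label{eq:split}
U^*V=U^*\Pi_dV,\qquad\Pi_{k-1}\Pi_kV=\Pi_{k-1}V,\qquad\Pi_k\Pi_{k-1}U=\Pi_kU\qquad(2\le k\le d).
\end{equation}
These identities are trivial when all $\Pi_k$ are the identity. By \eqref{eq:Lambda}, we also have $\|D_k^{1/2}U\|_2\le u$ and $\|D_k^{1/2}V\|_2\le v$.

Put $V_d=V$ and $V_{k-1}=R_kV_k$. By \eqref{eq:split},
\[
\Pi_{k-1}(V_{k-1}-V)=\Pi_{k-1}\{R_k\Pi_k(V_k-V)-D_kV\}.
\]
The operators $\Pi_{k-1}$, $R_k$ and $D_k^{1/2}$ are contractions. Backward induction gives $\|\Pi_k(V_k-V)\|_2\le(d-k)v$. Since $D_k^{1/2}=D_k^{1/2}\Pi_k$, it follows that
\begin{equation}\label{eq:prop}
\|D_k^{1/2}V_k\|_2\le dv,\qquad1\le k\le d .
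\end{equation}
By \eqref{eq:inv}, $\beta_k=A_k^{-1}Z_k^*V_k$. So \eqref{eq:ridge} and \eqref{eq:prop} give $\lambda\|\beta_k\|_2^2\le d^2v^2$, and we sum over $k$. The bound for $\alpha$ follows by reversing the order of the windows.

Finally, $x^*K^{-1}y=U^*R_1V_1$, and \eqref{eq:split} gives $U^*R_kV_k=U^*\Pi_{k-1}V_{k-1}$ for $k\ge2$. The following sum therefore telescopes:
\[
\sum_{k=1}^dU^*D_kV_k=\sum_{k=1}^d(U^*\Pi_kV_k-U^*R_kV_k)=U^*V-x^*K^{-1}y .
\]
By \eqref{eq:prop}, each term on the left has norm at most $duv$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to prove the bound for each of the two terms separately. Fix a smooth nonzero function $0\le\chi\le1$ with compact support in $(0,1)$, and let $\chi_I$ be its affine copy on an interval $I$. The constant $c_1>0$ will be taken small, and the constants $C$ do not depend on it.

\emph{The term $n^{-r/(r+1)}$.} This is a packing argument of the usual kind; compare \cite{YY}. Let $d=\lceil n^{1/(2r+2)}\rceil$. Cut $B_1$ into $2d$ equal intervals, and let $\psi$ be the vector of their bumps, normalized in $L^2$. For a $d\times d$ matrix $H$ with $\|H\|\le1$, put
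\[
\gamma_H(s,t)=c_1d^{-r-1/2}\,\psi(s)^\top\begin{pmatrix}I&H\\H^\top&I\end{pmatrix}\psi(t).
\]
This is a covariance function bounded by $Cc_1$. The process vanishes outside $B_1$, so it has finite memory and $\Lambda_\pm=0$. The derivatives of order $l$ of $\gamma_H$ have $L^2$ norm at most $Cc_1d^{l-r}$. By interpolation, its $H^r$ norm is at most $Cc_1$. Thus $\gamma_H\in\mathcal M$ for small $c_1$.

At least half of all $d\times d$ sign matrices have norm at most $C\sqrt d$ \citep[Theorem 4.4.5]{Ver}. By Hoeffding's inequality, a Hamming ball of radius $d^2/4$ contains at most a fraction $e^{-d^2/8}$ of all sign matrices. Greedy selection and rescaling give at least $e^{d^2/8}/2$ matrices $H$ for which the pairwise distances $\|\gamma_H-\gamma_{H'}\|_2$ lie between $cc_1d^{-r}$ and $Cc_1d^{-r}$. The differences vanish on the diagonal, and pairs of times have a bounded density. By \eqref{eq:gauss}, the divergences between the laws of the data are at most $Cc_1^2nd^{-2r}\le Cc_1^2d^2$. For small $c_1$, Fano's inequality gives the result.

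\emph{The extrapolation term.} Let $L=\lceil2m\log n\rceil$. Let $N$ be a multiple of $L-1$ between $n^{1/(2r+1)}$ and $2n^{1/(2r+1)}$, and put
\[
\eta=c_1N^{-r},\qquad h_\pm^2=c_1(\eta/L^3)^{a_\pm}.
\]
We choose intervals with disjoint interiors and give each a layer $l(I)\in\{-1,0,\dots,L+1\}$. With $x_0=\min\{1/G,(1-\delta)/3\}$, the intervals $I_-=[0,x_0]$ and $I_+=[1-x_0,1]$ have layers $-1$ and $L+1$. No subject visits both. Each of the cells $B_2,\dots,B_{G-1}$ is cut into thirds. The first third has layer $0$ and the second has layer $L$. The last is cut into $N$ equal \emph{short} intervals, shared equally among the layers $1,\dots,L-1$.

Each interval also has a sign $\omega_I$. All intervals of layers $-1$ and $0$ share one sign $\omega_-$. All intervals of layers $L$ and $L+1$ share one sign $\omega_+$. Every short interval has its own sign. Let $\zeta_0,\dots,\zeta_{L+1}$ be independent standard normal variables with average $\bar\zeta$, and define
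\begin{gather*}
\xi_{-1}=h_-(\zeta_0-\bar\zeta),\qquad\xi_l=\eta^{1/2}(\zeta_l-\zeta_{l+1})\quad(0\le l\le L),\qquad\xi_{L+1}=h_+(\zeta_{L+1}-\bar\zeta),\\
X(t)=\sum_I\omega_I\,\xi_{l(I)}\,\chi_I(t).
\end{gather*}
The signs are parameters, common to all subjects, while the $\zeta_l$ are drawn afresh for each subject. Let $\gamma_\omega$ be the covariance function of $X$. The variables $\xi_l$ and $\xi_{l'}$ are uncorrelated when $|l-l'|\ge2$, with the single exception of the pair $\xi_{-1},\xi_{L+1}$. That pair gives
\begin{equation}\label{eq:corner}
\gamma_\omega=-\theta\,\frac{h_-h_+}{L+2}\,\chi_{I_-}\otimes\chi_{I_+}\quad\text{on }I_-\times I_+,\qquad\text{where }\theta=\omega_-\omega_+ .
\end{equation}

By Claim \ref{cl:member}, every $\gamma_\omega$ lies in $\mathcal M$. Give the signs independent uniform priors. By Claim \ref{cl:perc} and Pinsker's inequality, every guess of $\theta$ is wrong with probability at least $1/2-o(1)$. Given an estimator $\bar\gamma$, guess the value of $\theta$ for which \eqref{eq:corner} is nearer to $\bar\gamma$ in $L^2(I_-\times I_+)$. Whenever this guess is wrong,
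\[
\|\bar\gamma-\gamma_\omega\|_2^2\ge c\,\frac{h_-^2h_+^2}{L^2}\ge c\,n^{-2ar/(2r+1)}(\log n)^{-6a-2}.
\]
The supremum over $\omega$ is at least the prior average, and the theorem follows.
\end{proof}

\begin{claim}\label{cl:member}
If $c_1$ is small and $n$ is large, then every $\gamma_\omega$ belongs to $\mathcal M$ and is bounded by one.
\end{claim}

\begin{proof}
The function $\gamma_\omega$ is a sum of product bumps with disjoint supports. Those that involve a short interval have height at most $2\eta$ and sides at least $c/N$. The derivatives of order $l$ of their sum are bounded by $C\eta N^l$, so its $H^r$ norm is at most $C\eta N^r=Cc_1$. The other bumps are fixed in number and shape and have height at most $2c_1$. This gives the required bounds on the Sobolev and supremum norms.

Every window contains intervals of all layers $0,\dots,L$. The values of $X$ on it therefore span $\mathbb H_0=\{\sum y_l\zeta_l:\sum y_l=0\}$, which also contains $\xi_{-1}$ and $\xi_{L+1}$. Thus $\Pi_kX(t)=X(t)$ for all $t$, and $\gamma_\omega$ has finite memory. For $y=\sum y_l\zeta_l\in\mathbb H_0$,
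\[
\|Z_k^*y\|_{L^2}^2\ge\frac{c\eta}{L}\sum_{l=0}^L(y_l-y_{l+1})^2\ge\frac{c\eta}{L^3}\sum_{l=0}^{L+1}y_l^2 .
\]
The last step uses $\max_l|y_l|\le\sum_l|y_l-y_{l+1}|$ and the Cauchy--Schwarz inequality. On $\mathbb H_0$ we have $D_k=\lambda(Z_kZ_k^*+\lambda)^{-1}$, so $\|D_k\|\le\min\{1,CL^3\lambda/\eta\}\le C(L^3\lambda/\eta)^{a_\pm}$. On $J_k^\pm$ the variance of $X$ is at most $h_\pm^2+2\eta$. Hence
\[
\Lambda_\pm(\lambda)\le C(c_1+L^3\eta^{1-a_\pm})\lambda^{a_\pm}.
\]
Since $a_\pm<1$, we have $L^3\eta^{1-a_\pm}\to0$, and the claim follows.
\end{proof}

\begin{claim}\label{cl:perc}
If $c_1$ is small, the mutual information between $\theta$ and the data tends to zero.
\end{claim}

\begin{proof}
The design is independent of the signs, and we condition on it. The number of subjects who visit a given short interval is binomial with mean at most $Cn/N$, and $n/N\ge n^{2/3}/2$. With probability tending to one, every short interval is therefore visited by at most $2Cn/N$ subjects. As the information never exceeds $\log2$, we may restrict attention to such designs.

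Measurements outside the chosen intervals are pure noise and can be discarded. Split the set of layers visited by a subject into maximal runs of consecutive integers, and call the measurements in one run a \emph{group}. A group spans at most $m$ layers. Since no subject visits both $I_-$ and $I_+$, different groups are uncorrelated, and hence independent, given the signs.

The vector $Y_g$ of a group $g$ is centred normal with covariance matrix at least $I$. Its law depends on the signs only through the list $S_g$ of pairwise products of the signs that $g$ touches. The nonzero entries that involve layer $-1$ or $L+1$ do not depend on the signs. Two possible covariance matrices therefore differ by at most $4\eta$ in each entry. Let $W_z$ be the density of $Y_g$ given $S_g=z$. By \eqref{eq:gauss}, $\chi^2(W_z\|W_{z'})\le C\eta^2$ for all $z$ and $z'$.

Let $\mu$ and $\mu'$ be two laws of $S_g$ at total variation distance $t$, and let $\mu W$ and $\mu'W$ be the resulting densities of $Y_g$. The difference $\mu-\mu'$ is $t$ times a difference of probability measures. Joint convexity of $(x,y)\mapsto x^2/y$ and Pinsker's inequality give
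\[
\KL(\mu W\|\mu'W)\le\int\frac{(\mu W-\mu'W)^2}{\mu'W}\le t^2\max_{z,z',z''}\int\frac{(W_z-W_{z'})^2}{W_{z''}}\le\pi_n\KL(\mu\|\mu'),
\]
where $\pi_n=C\eta^2<1$. Let $Y_g'$ equal $S_g$ with probability $\pi_n$ and a blank symbol otherwise, the choice being independent of everything else. Call $g$ \emph{open} in the first case. Let $O$ collect the outputs of the other groups, each in its original or its modified form. Apply the last display to the laws of $S_g$ given $(\theta,O)$ and given $O$. This yields
\[
I(\theta;Y_g\mid O)\le\pi_nI(\theta;S_g\mid O)=I(\theta;Y_g'\mid O).
\]
By the chain rule, replacing the $Y_g$ by the $Y_g'$ one at a time never decreases the information about $\theta$.

After all replacements, join two signs if an open group touches both. Suppose that $\omega_-$ and $\omega_+$ lie in different components. Reversing all signs in the component of $\omega_-$ then preserves the prior and every $Y_g'$, and it reverses $\theta$. The information is thus at most $\log2$ times the probability that $\omega_-$ and $\omega_+$ are connected.

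A shortest connection is a sequence of distinct open groups in which neighbours share a short interval. It passes from a layer at most $0$ to a layer at least $L$, so it has at least $k_0=\lceil L/m\rceil\ge2\log n$ members. There are at most $nm$ groups, and each shares a short interval with at most $Cn/N$ others. A union bound over the first $k_0$ members bounds the probability of a connection by
\[
nm\Big(\frac{Cn\pi_n}{N}\Big)^{k_0-1}\le nm\big(Cc_1^2nN^{-2r-1}\big)^{k_0-1}\le nm\,(Cc_1^2)^{k_0-1}.
\]
This tends to zero if $Cc_1^2\le1/e$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:id}]
The operator $x^*K^{-1}y$ in \eqref{eq:pop} depends only on $\lambda$ and on the restriction of the covariance function to $\Omega$. Under finite memory it converges to $U^*V$ as $\lambda\to0$. This recovers the identifiability established by \cite{WP}.

For $r>1$, a closed ball of $H^r(\T^2)$ is compact in the supremum norm. It remains to show that the other conditions are closed. The kernel $Q_{k,\lambda}(s,t)=\langle X(s),R_kX(t)\rangle$ depends continuously on the covariance function $\gamma$ in that norm, and $R_k$ increases strongly to $\Pi_k$ as $\lambda\to0$. The bounds on $\Lambda_\pm$ are therefore equivalent to the closed conditions
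\[
\int_{J_k^\pm}(Q_{k,\lambda'}-Q_{k,\lambda})(t,t)\dd t\le M\lambda^{a_\pm}\qquad\text{for all $k$ and }0<\lambda'<\lambda\le1 .
\]
Given these, the Cauchy--Schwarz inequality shows that $\langle X(s),D_kX(t)\rangle$ has norm at most $M\lambda^a$ in $L^2(J_k^-\times J_k^+)$. As $a>0$, finite memory is then equivalent to $\|\gamma-Q_{k,\lambda}\|_{L^2(J_k^-\times J_k^+)}\le M\lambda^a$ for all $k$ and $0<\lambda\le1$. This condition is also closed.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:false}]
Choose $x,y\in(0,1)$ with $y-x>\delta$. Put $f_k(t)=\cos^{2k}\{\pi(t-x)\}$, $g_k(t)=\cos^{2k}\{\pi(t-y)\}$ and $h_k=f_k\otimes g_k+g_k\otimes f_k$. Then $\|h_k\|_2\ge\|f_k\|_{L^2}\|g_k\|_{L^2}\ge ck^{-1/2}$. The function $f_1\otimes g_1$ equals one only at $(x,y)$, which lies outside the compact set $\T_\delta$. Hence $|h_k|\le2e^{-\varrho k}$ on $\T_\delta$ for some $\varrho>0$. Take $\beta<u\varrho/10$.

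Both $f_k$ and $g_k$ are combinations of $\phi_1,\dots,\phi_{2k+1}$ whose coefficients have absolute sum at most one. With $b_k=c_\beta e^{-5\beta k}$ and $c_\beta$ small, the function
\[
\gamma_\omega=\sum_{k\ge1}b_k(f_k+\omega_kg_k)\otimes(f_k+\omega_kg_k)
\]
therefore lies in $\mathcal A_\beta$ for every sequence of signs $\omega$. Reversing $\omega_k$ changes it by $\pm2b_kh_k$. At the sample size $n_k=\lceil e^{\varrho k}\rceil$, the two laws of the data have divergence at most $Cn_ke^{-2\varrho k}\to0$, by \eqref{eq:gauss}. Thus, for large $k$,
\[
\Prob_\omega\big(\|\bar\gamma_{n_k}-\gamma_\omega\|_2\ge b_k\|h_k\|_2\big)
\]
has average at least $1/4$ over independent uniform signs. By the reverse Fatou lemma, its upper limit is at least $1/4$ for some fixed $\omega$. Since $n_k^ub_k^2\|h_k\|_2^2\to\infty$, the function $\gamma_0=\gamma_\omega$ has the stated property.
\end{proof}

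\end{document}
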